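\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\e}{\mathbf{e}}

\title{\LARGE\bf On the Mobility of Swarm Consensus Under Degree-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging suppresses the motion of a swarm. Once $N$ reliably linked agents are in consensus, small unbiased noise gives their centroid a mean square displacement of order at most $t/N$. We consider the planar model of Fricke, Rogers, and Garg, in which links fail more often at longer range and the size of an agent's random step depends on its degree. We construct an isotropic noise rule, of arbitrarily small magnitude and depending only on the fraction of the swarm to which an agent is linked, under which a large swarm released from one point propels itself at a speed independent of $N$. With high probability, consensus lasts for an exponentially long time. On the time scale $N$ the centroid converges to an active Brownian particle, with mean square displacement of order $Nt$. No isotropic rule with bounded steps and bounded Fisher information exceeds this order while consensus lasts.
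\end{abstract}

\section{Introduction}
A swarm is usually required both to stay together and to go somewhere. In the flocks of Reynolds \cite{Reynolds} and Vicsek \emph{et al} \cite{Vicsek}, each agent carries a velocity and aligns it with those of its neighbors. Agreement algorithms such as that of Hegselmann and Krause \cite{HK} ask much less of an agent, which remembers nothing and moves to the average position of its neighbors. Fricke, Rogers, and Garg \cite{FRG} added a random walk to this algorithm in order to bring separated clusters together; see also Su, Chen, and Hong \cite{SCH}.

The price of averaging is immobility. In the analyses of Garnier, Papanicolaou, and Yang \cite{GPY} and of Wang \emph{et al} \cite{WLEC}, a cluster of $N$ agents diffuses with a coefficient of order $1/N$. The authors of \cite{FRG} met this slowdown when simulating swarms with unreliable links. They responded by giving larger random steps to agents of higher degree, but did not analyze the resulting controller. We ask how much mobility a degree-dependent rule can provide. Since every step is still taken in an independent, uniformly random direction, one might expect only a better constant in front of $1/N$.

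We show that the order changes from $1/N$ to $N$. For a suitably tuned rule, a large planar swarm released from one point chooses a direction, travels at a speed independent of $N$, and keeps its heading for a time of order $N$ (Theorem~\ref{thm:main}). This order is the best possible for a swarm in consensus when the steps and their Fisher information are bounded (Theorem~\ref{thm:upper}). Both features of the model in \cite{FRG} are needed. If the noise is small, and either the links are reliable or the noise ignores the degree, the bound $1/N$ holds for an exponentially long time (Proposition~\ref{prop:slow}).

Related forms of collective motion appear in several fields. Varma, Montenegro-Johnson, and Michelin \cite{VMM} found that asymmetric clusters of isotropic particles can swim through chemical and hydrodynamic interactions. Singh, Tjhung, and Cates \cite{STC} obtained self-propelled droplets from two scalar fields. Debets, Janssen, and Storm \cite{DJS} found a persistence time proportional to $N$ for clusters of aligning, individually motile cells. Cannon \emph{et al} \cite{CBWS} studied opinion clusters that drift under an imposed bias. Di Luna \emph{et al} \cite{DFSV} stored a state in a precise formation of memoryless deterministic robots. In our setting there is no medium, bias, or individual heading, and the control cannot affect the direction of a random step.

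The closest mathematical works are those of Bertini, Giacomin, and Poquet \cite{BGP} and Lu\c{c}on and Poquet \cite{LP}. They prove that certain mean-field systems diffuse, on the time scale $N$, along an attracting circle of states. Our last step follows their strategy, including the use of an asymptotic phase as in \cite{LP}. Most of our work goes into showing that a circle of traveling states exists and that the swarm finds it.

\section{Graph Representation}
Agents $i=1,\dots,N$ occupy positions $x_i(t)\in\mathbb{R}^2$, with centroid $\bar x(t)$. All agents start at the origin. In each round a new undirected graph is drawn. Following \cite{FRG}, its adjacency matrix has $a_{ii}=1$ and, independently for different pairs,
\begin{equation}\label{eq:links}
P(a_{ij}=1)=e^{-|x_i-x_j|/\rho}\,\mathbf{1}\{|x_i-x_j|<R\}.
\end{equation}
The value $\rho=\infty$ describes reliable links. With $\N_i=\{j:a_{ij}=1\}$, the dynamics are
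\begin{equation}\label{eq:dyn}
x_i(t+1)=y_i(t)+\omega_i^t,\qquad y_i(t)=|\N_i|^{-1}\sum_{j\in\N_i}x_j(t).
\end{equation}

A \emph{navigation rule} assigns a rotation-invariant probability density $f$ to each degree. Given the past and the graph, the $\omega_i^t$ are independent, and $\omega_i^t$ has the density assigned to $|\N_i|$. The rule is \emph{bounded by $\varepsilon$} if always $|\omega_i^t|\le\varepsilon$. It has \emph{information at most $I$} if each of its densities satisfies $\sqrt f\in H^1(\mathbb{R}^2)$ and $\int|\nabla\sqrt f|^2\le I$. This integral is one quarter of the Fisher information.

The swarm is \emph{in consensus} when its diameter is less than $R$. Let $\tau$ be the first time at which it is not. When $\rho<\infty$, all proofs use units in which $\rho=1$.

\section{Limits on Mobility}
We first identify two situations in which the swarm remains slow. The second is treated by a contraction argument in the manner of Joulin and Ollivier \cite{JO}.

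\begin{prop}\label{prop:slow}
Let the rule be bounded by $\varepsilon$. There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\rho=\infty$ and $\varepsilon<R/2$, then $\E|\bar x(t)|^2\le\varepsilon^2t/N$ for all $t$.
\item[(b)] If the rule does not depend on the degree and $\varepsilon\le c\min(\rho,R)$, then $\E|\bar x(t)|^2\le C\varepsilon^2t/N$ for $t\le e^{cN}$.
\end{enumerate}
\end{prop}
\begin{proof}
In (a) the graph is always complete, so $\bar x$ is a martingale with increments $N^{-1}\sum_i\omega_i^t$.

For (b), assume $\rho=1$ and put $z_j=x_j-\bar x$. Define an auxiliary chain by letting $y_i-\bar x$ be the projection of
\[
-\frac{N^{-1}\sum_j(1-a_{ij})z_j}{\max(|\N_i|/N,\,4/5)}
\]
onto the disc of radius $\varepsilon$. Its diameter never exceeds $4\varepsilon$. It agrees with Eq.~(\ref{eq:dyn}) while all degrees are at least $4N/5$. By Hoeffding's inequality, this fails with probability at most $Ne^{-c'N}$ per round.

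Couple two copies of the auxiliary chain, using the same noises and the same uniform variable for each link. Let $\Delta_i=|z_i-\tilde z_i|$ and let $\Delta$ be their average. Link $ij$ is absent with probability at most $4\varepsilon$, and differs between the copies with probability at most $\Delta_i+\Delta_j$. The two values of $y_i-\bar x$ therefore differ in mean by at most $C\varepsilon(\Delta_i+\Delta)$. For small $\varepsilon$, the mean of $\Delta$ is at least halved in each round. Hence the expected displacement of the centroid over any number of rounds is $C$-Lipschitz with respect to $\Delta$.

Now consider one increment of the Doob martingale of $\bar x(t)$. Changing one link alters it by at most $C\varepsilon/N^2$, and changing one noise alters it by at most $C\varepsilon/N$. By the Efron--Stein inequality its variance is at most $C\varepsilon^2/N$. Also $\E\bar x(t)=0$ by symmetry. The original chain satisfies $|\bar x(t)|\le\varepsilon t$, so passing back to it adds at most $\varepsilon^2t^3Ne^{-c'N}$.
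\end{proof}

Next we bound what any rule can achieve. The proof spreads a rotation over many rounds, as in arguments of Mermin--Wagner type \cite{MW,Pfister}.

\begin{thm}\label{thm:upper}
If the rule is bounded by $R$ and has information at most $I$, then for all $\rho$, $N$, and $t$,
\[
\E|\bar x(t\wedge\tau)|^2\le CR^2(1+NIR^2)\,t,
\]
where $C$ is an absolute constant. The rule may depend on $N$.
\end{thm}
\begin{proof}
Stop the chain at $\tau$, and let $V_t$ be the increments of its centroid, so $|V_t|\le2R$. Let $\mathsf v_n(X)$ be the mean of $V_n$ when the chain starts from the configuration $X$. Set $T=\lceil4\pi^2NIR^2\rceil$.

Define a twisted chain by rotating the configuration through $\pi/T$ about its centroid before each round. From a given configuration in consensus, the twist preserves the law of the graph and moves each $y_i$ by at most $\pi R/T$. For each density of the rule,
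\[
\int\sqrt{f(x)f(x-z)}\,dx\ge1-I|z|^2/2 .
\]
Thus the laws of the two chains over $T$ rounds, both killed at $\tau$, have Hellinger affinity at least $1-\pi^2NIR^2/(2T)$. Their total variation distance is at most $(\pi^2NIR^2/T)^{1/2}\le1/2$.

Up to translation, the twisted chain at time $T$ has the law of the original chain rotated through $\pi$. The means of $\mathsf v_n$ under the two laws are therefore $\mathsf v_{n+T}(X)$ and $-\mathsf v_{n+T}(X)$. It follows that $\sup|\mathsf v_{n+T}|\le\frac12\sup|\mathsf v_n|$, and so $\sum_n\sup|\mathsf v_n|\le4RT$. By the Markov property, $\E|\sum_{n<t}V_n|^2\le4R^2(1+4T)t$.
\end{proof}

\section{The Navigation Rule}
From now on $\rho=1$ and $0<\varepsilon<R/4$. Put $p(x)=e^{-|x|}$ and $\e=(1,0)$, and let $U$ be uniform on the unit circle. A radial function is also written as a function of the radius.

The rule uses two finitely supported probability laws $\lambda_0,\lambda_1$ for the length $L$ of a step. Let $\nu_j$ be the law of $LU$ when $L\sim\lambda_j$ is independent of $U$, and set
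\[
K=p*\nu_0,\qquad J=p*(\nu_1-\nu_0),\qquad m(a)=e^{-a}(1-a/2).
\]
The radial functions $K$ and $J$ are $C^1$, since $\nabla p$ is bounded and continuous off the origin and $\nu_j$ has no atoms.

\begin{lemma}\label{lem:laws}
There are $r>0$ and laws $\lambda_0,\lambda_1$, finitely supported in $(0,\varepsilon)$, such that
\begin{equation}\label{eq:cond}
\lambda_1(\{r\})>0,\qquad J(r)=0,\qquad J'(r)<0,\qquad \gamma:=\int m\,d(\lambda_1-\lambda_0)\ne0 .
\end{equation}
If $\varepsilon$ exceeds an absolute constant, $\lambda_0$ may be taken to be the law of $L/2$ for $L\sim\lambda_1$.
\end{lemma}
\begin{proof}
Let $u(r,a)=\E p(r\e-aU)$. For $|a|<r$ this is an even analytic function of $a$, with expansion
\[
u(r,a)=p(r)+\tfrac{a^2}{4}\nabla^2p(r)+\tfrac{a^4}{64}\nabla^4p(r)+\cdots .
\]
The Laurent series of $\nabla^2p=e^{-r}(1-1/r)$ and of $\nabla^4p$ begin with $-r^{-1}$ and $-r^{-3}$. Their Wronskian is therefore nonzero for small $r$. Fix such an $r<\varepsilon$. Since $m'(0)\ne0$, the four functions $1$, $u$, $\partial_ru$, $m$ of $a$ are linearly independent on $(0,r)$. Some signed measure $\alpha$ on four points of $(0,r)$ thus gives them the integrals $0,0,-1,1$. Its positive and negative parts have the same mass $A$. Take $\lambda_1=(\delta_r+\alpha_+/A)/2$ and $\lambda_0=(\delta_r+\alpha_-/A)/2$.

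For the last claim take $r=2$, and let $Q(a)\in\mathbb{R}^3$ be the value of $(u,\partial_ru,m)$ at $a$ minus its value at $a/2$. As $a\to0$, its entries are asymptotic to $3e^{-2}a^2/32$, $-3e^{-2}a^2/64$, and $-3a/4$. As $b\to\infty$, the quantities $e^bu(2,b)$ and $e^b\partial_ru(2,b)$ tend to $\E e^{2U\cdot\e}$ and $\E[(U\cdot\e)e^{2U\cdot\e}]$, which are positive. We can therefore fix $b>2$ and $A_1>0$ so that the first two entries of $Q(b)+A_1Q(2)$ are negative.

Take $\lambda_1$ proportional to $\delta_b+A_1\delta_2+A_2\delta_a$, where $A_2>0$ is chosen to make $J(2)=0$. Then $A_2$ is of order $a^{-2}$. For small $a$ we get $J'(2)<0$ and $\gamma<0$.
\end{proof}

Fix such laws, and let $\ell$ be the largest length that they use. Define the odd, locally Lipschitz vector field
\[
\Lambda(x)=p(x)^{-1}\int p(x-z)\,z\,\nu_1(dz)=\kappa(|x|)\,x/|x| .
\]
Pairing $z$ with $-z$ shows that $\kappa>0$ on $(0,\infty)$. Let $S$ be the distribution function of a smooth even density that is positive exactly on $(-1,1)$ and nonincreasing on $[0,1]$. For a small parameter $q>0$, put
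\begin{equation}\label{eq:theta}
\theta=(1-q)p(r)+qK(r)+\frac{q^3}{4}\nabla^2p(r)\int\kappa^2d\lambda_1,\qquad
w=\frac{q^3}{8}S'(0)\,|J'(r)|\,\kappa(r)\,\lambda_1(\{r\}).
\end{equation}
The rule is
\begin{equation}\label{eq:rule}
s=S\Big(\frac{|\N_i|/N-\theta}{w}\Big),\qquad L\sim s\lambda_1+(1-s)\lambda_0,\qquad \omega=BLU+\zeta .
\end{equation}
Here $B,L,U,\zeta$ are independent given $s$, and $B$ is Bernoulli with mean $q$. The jitter $\zeta$ satisfies $|\zeta|\le q^4$ and has a radial density with a smooth square root.

Write $f_s=sf_1+(1-s)f_0$ for the density of $\omega$. For small $q$ the rule is bounded by $\varepsilon$. By convexity of the Fisher information, its information is at most that of $\zeta$.

The idea of the rule is as follows. Most agents rest in a dense core, and a few step out to a ring of radius $r$. Averaging brings each of these back with a small offset in the direction of its step, because nearer agents are more likely to be linked to it. Suppose one side of the ring has slightly higher degree. Then agents offset toward that side prefer $\lambda_1$, and the others prefer $\lambda_0$. Since $J(r)=0$, their choices leave the mean degree on the ring almost unchanged. Since $J'(r)<0$, they reinforce the imbalance. Finally, $\gamma\ne0$ converts the imbalance into motion.

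\section{Proof of Traveling Consensus}
We first study an infinite swarm. In this section $q$ is sufficiently small, constants $c,C$ do not depend on $q$, and $o(\cdot)$ refers to $q\to0$. All estimates are uniform in time and in the initial state. Constants $C_q$ may depend on $q$.

Let $\Omega$ be the closed disc of radius $\ell+1$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. Let $\K$ be the set of probability measures on $\Omega$ with $\int|x|\,d\mu\le(\ell+2)q$. For $\mu\in\K$ define
\begin{gather*}
D_\mu(x)=\int p(x-z)\,\mu(dz),\qquad M_\mu(x)=\int p(x-z)\,z\,\mu(dz),\\
v(\mu)=\frac{M_\mu(0)}{D_\mu(0)},\qquad T_\mu=\frac{M_\mu}{D_\mu}-v(\mu).
\end{gather*}
Thus $D_\mu$ is the relative degree, and $T_\mu$ is the averaging map in a frame moving with velocity $v(\mu)$. The cutoff $R$ is omitted, since we will see that it is inactive. On $\Omega$ we have $D_\mu=p+O(q)$, and $T_\mu$ is $Cq$-Lipschitz with $T_\mu(0)=0$.

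A tagged agent with position $X_t\sim\mu_t$ evolves by
\begin{equation}\label{eq:tag}
Y_t=T_{\mu_t}(X_t),\qquad s_t=S\Big(\frac{D_{\mu_t}(X_t)-\theta}{w}\Big),\qquad X_{t+1}=Y_t+W_{t+1}+\zeta_{t+1},
\end{equation}
where $W_t=B_tL_tU_t$. To generate $L_{t+1}$, draw $L^0_{t+1}\sim\lambda_0$ and $L^1_{t+1}\sim\lambda_1$, and select $L^1_{t+1}$ if a fresh uniform variable is at most $s_t$.

This defines a map $\mu_{t+1}=F\mu_t$, which commutes with reflections and with the rotations $\Rot_\varphi$. Since $|Y_t|\le Cq$ and $\E|Y_t|\le Cq^2$, the measure $F\mu$ lies in $\K$ and has first moment at most $(\ell+1)q$. The polarization of the swarm is measured by
\[
P_t=\E[s_tY_t],\qquad \Pi_t=q|J'(r)|\,P_t/w .
\]

To compare two orbits, couple $X_0$ and $\tilde X_0$ arbitrarily and use the same random variables thereafter. Write $\delta$ for a difference, as in $\delta Y=Y-\tilde Y$. Set
\begin{gather*}
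a_t=\E|\delta Y_t|,\qquad b_t=\E|\delta s_t|,\qquad n_t=\E[|\delta Y_t|;B_t=0]+|\E\,\delta Y_t|,\\
d_t=q^{-1}b_t+q^{-8/3}a_t+q^{-10/3}n_t .
\end{gather*}
The next lemma reduces the dynamics to the planar map
\[
G(\Pi)=\frac{8}{S'(0)}\E[S(U\cdot\Pi)\,U],\qquad DG(0)=4\,\mathrm{Id}.
\]

\begin{lemma}\label{lem:red}
For $t\ge6$ we have $|\Pi_t|\le C$, $|\delta\Pi_t|\le Cd_t$, and
\begin{align}
\Pi_{t+1}&=G(\Pi_t)+o(1),\label{eq:R1}\\
|\delta\Pi_{t+1}-(G(\Pi_t)-G(\tilde\Pi_t))|&\le o(1)\,d_t,\label{eq:R2}\\
d_{t+1}&\le C|\delta\Pi_t|+o(1)\,d_t,\label{eq:R3}\\
v(\mu_{t+1})&=q\gamma P_t+o(q^3).\label{eq:R4}
\end{align}
\end{lemma}
\begin{proof}
The first two bounds follow from $|P_t|\le Cq^2$ and $|\delta P_t|\le Cqb_t+a_t$. Below we often drop the index $t$ and mark time $t+1$ by a superscript $+$. We write $\zeta$ for $\zeta_{t+1}$.

\emph{Step 1: the shape of one orbit.} For $t\ge1$ we have $D(X)-\theta=p(W)-p(r)+O(q)$, and $|W|$ takes finitely many values. Hence
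\begin{equation}\label{eq:sat}
s=1\ \text{ if }|W|<r,\qquad s=0\ \text{ if }|W|>r .
\end{equation}
In particular $s=1$ when $B=0$, so $b\le q$. For $t\ge2$ it follows that $L=L^1$ with probability at least $1-q$. Thus $M=qp\Lambda+O(q^2)$ on $\Omega$, and
\begin{equation}\label{eq:shape}
T=q\Lambda+O(q^2),\qquad Y=q\Lambda(W)+O(q^2),\qquad \E|Y-q\Lambda(W)|\le Cq^3 .
\end{equation}
The last bound uses the inequality $|Y_t|\le Cq(|Y_{t-1}|+q^4)$, valid when $B_t=0$. The same inequality gives $|Y_t|\le Cq^4$ when $B_t=B_{t-1}=B_{t-2}=0$.

The next degree field is
\begin{equation}\label{eq:D}
D^+(x)=\E\big[\big((1-q)p+qK+qsJ\big)(x-Y-\zeta)\big].
\end{equation}
When $|x|=r+O(q)$, the function $p$ is smooth near $x$ and $J(x-Y-\zeta)=O(q)$. For such $x$,
\begin{align}
D^+(x)-\theta&=p'(r)(|x|-r)+O(q^2),\label{eq:Dcoarse}\\
\delta D^+(x)&=q\,\E[\delta s\,J(x-Y-\zeta)]+O(n+qa)=O(q^3d).\label{eq:Ddiff}
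\end{align}
Here the $p$-term of Eq.~(\ref{eq:D}) contributes $-\nabla p(x)\cdot\E\,\delta Y+O(qa)$ to Eq.~(\ref{eq:Ddiff}).

\emph{Step 2: the offsets.} We claim that for $t\ge2$,
\begin{equation}\label{eq:an}
a^+\le C(qa+q^2b),\qquad n^+\le C(qa+q^3b).
\end{equation}
Let $\varrho=\E|\delta X^+|\le a+Cqb$. Both $\delta D^+$ and $\delta M^+$ are $O(\varrho)$ on $\Omega$. Since $|\nabla p(z-x)-\nabla p(z)|\le C|x|/|z|$, the map $z\mapsto(p(z-x)-p(z))z$ is $C|x|$-Lipschitz on $\Omega$. Hence $|\delta M^+(x)-\delta M^+(0)|\le C|x|\varrho$. Also $|\tilde M^+(x)|\le Cq(|x|+q)$. The identity
\begin{equation}\label{eq:quot}
\delta(M/D)=\delta M/D-\tilde M\,\delta D/(D\tilde D)
\end{equation}
now gives $|\delta T^+(x)|\le C(|x|+q^2)\varrho$, and therefore
\[
|\delta Y^+|\le Cq|\delta X^+|+C(|X^+|+q^2)\varrho .
\]
Taking means gives $a^+\le Cq\varrho$ and $\E[|\delta Y^+|;B^+=0]\le C(qa+q^2\varrho)$.

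It remains to bound $\E[\delta Y^+;B^+=1]$, where we use the isotropy of the step. With $\hat X=Y+\zeta+\tilde W^+$, write
\[
\delta Y^+=\delta T^+(X^+)+\big[\tilde T^+(X^+)-\tilde T^+(\hat X)\big]+\big[\tilde T^+(\hat X)-\tilde T^+(\tilde X^+)\big].
\]
The third term contributes $O(q^2a)$. The second contributes
\[
q\,\E\Big[\delta s\int\tilde T^+(Y+\zeta+z)\,(\nu_1-\nu_0)(dz)\Big]=O(q^3b),
\]
by Eq.~(\ref{eq:shape}) and the oddness of $\Lambda$. For the first, let $\Gamma(x)=p(x)^{-1}\int p(x-z)z\,(\nu_1-\nu_0)(dz)$, which is odd and Lipschitz on $\Omega$. Conditioning on the choice of step gives $\delta M^+=q(\E\,\delta s)\,p\Gamma+O(a+q^2b)$. By Eq.~(\ref{eq:quot}),
\[
\delta T^+=q(\E\,\delta s)\,\Gamma+O(a+q^2b).
\]
Since $\E[\Gamma(X^+)\mid B^+=1]=O(q)$, the first term contributes $O(qa+q^3b)$. This proves Eq.~(\ref{eq:an}).

In terms of $d$, we have shown that
\begin{equation}\label{eq:dplus}
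d^+\le b^+/q+Cq^{1/3}d .
\end{equation}
Since $b^+\le q$ and $d_2\le Cq^{-4/3}$, it follows that $d_t\le C$ for $t\ge6$. Comparing an orbit with its image under $x\mapsto-x$ gives
\begin{equation}\label{eq:mean}
|\E Y_t|\le n_t/2=o(q^3),\qquad t\ge6 .
\end{equation}

\emph{Step 3: the degrees on the ring.} Let $t\ge6$, and define
\[
\Ev=\{B=0,\ B^+=1,\ L^1_{t+1}=r\},\qquad H=(D^+(X^+)-\theta)/w .
\]
The event $\Ev$ has probability $q(1-q)\lambda_1(\{r\})$ and is independent of $U^+$. On it, both tagged agents take a step of length $r$. We claim that
\begin{align}
\E[\min(1,|H-U^+\cdot\Pi|);\Ev]&=o(q),\label{eq:H1}\\
\E[|\delta H-U^+\cdot\delta\Pi|;\Ev]&\le o(q)\,d,\label{eq:H2}\\
\E[|\delta s^+|;\Ev^c]&\le o(q)\,d.\label{eq:H3}
\end{align}
For a unit vector $u$ and $x=ru+O(q^2)$, Eq.~(\ref{eq:cond}) gives
\begin{equation}\label{eq:Jexp}
J(x-Y-\zeta)=|J'(r)|\,u\cdot Y+o(|Y|)+O(|x-ru|+q^4).
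\end{equation}
By Eq.~(\ref{eq:shape}), $\E[YY^T]=\frac12q^3\int\kappa^2d\lambda_1\,\mathrm{Id}+O(q^4)$, and $\E|Y|^3=O(q^4)$. In Eq.~(\ref{eq:D}), expand $p$ to second order and $K,J$ to first order. Using Eqs.~(\ref{eq:theta}) and (\ref{eq:mean}), we obtain
\[
D^+(ru+O(q^4))=\theta+w\,u\cdot\Pi+o(q^3).
\]
On $\Ev$, outside an event of probability $O(q^2)$, we have $X^+=rU^++O(q^4)$. This proves Eq.~(\ref{eq:H1}).

On all of $\Ev$ we have $X^+=rU^++O(q^2)$. Since $\E[\delta s\,Y]=\delta P+O(a)$, Eqs.~(\ref{eq:Ddiff}) and (\ref{eq:Jexp}) give
\[
\delta D^+(X^+)=w\,U^+\cdot\delta\Pi+o(q^3)\,d .
\]
The remaining part of $\delta H$ is $(\tilde D^+(X^+)-\tilde D^+(\tilde X^+))/w$, which is at most $|\delta Y|/w$ in size. Its integral over $\Ev$ is at most $qn/w\le Cq^{4/3}d$. This proves Eq.~(\ref{eq:H2}).

For Eq.~(\ref{eq:H3}), the event $\{B^+=1,\ L^+\ne\tilde L^+\}$ has probability $qb\le q^2d$. By Eq.~(\ref{eq:sat}), the only other case to consider is $B=B^+=1$ with $L^+=\tilde L^+=r$. This case has probability at most $q^2$, so by Eq.~(\ref{eq:Ddiff}) replacing $D^+$ by $\tilde D^+$ costs $O(q^2d)$. We must then compare the values at $Y$ and $\tilde Y$ of the function
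\[
y\mapsto S\big((\tilde D^+(y+\zeta+rU^+)-\theta)/w\big).
\]
It is $Cq^{-3}$-Lipschitz. By Eq.~(\ref{eq:Dcoarse}), it is locally constant unless $|y\cdot U^+|\le Cq^2$. The preceding steps of the two agents had the same direction $U$, so Eq.~(\ref{eq:shape}) shows that $|y|\ge cq$ on the segment from $Y$ to $\tilde Y$. At each point of that segment, $|y\cdot U^+|\le Cq^2$ has probability $O(q)$. Integrating along the segment bounds the contribution by $q\cdot Cq\cdot q^{-3}a\le Cq^{5/3}d$. This proves Eq.~(\ref{eq:H3}).

\emph{Step 4: polarization and velocity.} Since $s^+=S(H)$, Eqs.~(\ref{eq:H2}) and (\ref{eq:H3}) give $b^+\le Cq|\delta\Pi|+o(q)d$. Together with Eq.~(\ref{eq:dplus}), this is Eq.~(\ref{eq:R3}).

By Eq.~(\ref{eq:shape}), $P^+=q\E[s^+\Lambda(W^+)]+O(q^3)$. Steps of length other than $r$ contribute zero, by Eq.~(\ref{eq:sat}) and isotropy. The event $B=B^+=1$ contributes $O(q^3)$. Thus
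\[
P^+=q\kappa(r)\,\E[S(H)U^+;\Ev]+O(q^3),
\]
and Eq.~(\ref{eq:R1}) follows from Eq.~(\ref{eq:H1}) and the choice of $w$. Likewise, Eqs.~(\ref{eq:shape}), (\ref{eq:an}), and (\ref{eq:H3}) give
\[
\delta P^+=\E[\delta s^+Y^+]+O(a^+)=q\kappa(r)\,\E[(S(H)-S(\tilde H))U^+;\Ev]+o(q^2)\,d .
\]
Write $S(H)-S(\tilde H)=\delta H\int_0^1S'(\tilde H+z\,\delta H)\,dz$. Use Eq.~(\ref{eq:H2}) to replace the factor $\delta H$ by $U^+\cdot\delta\Pi$. Then use Eq.~(\ref{eq:H1}) for both orbits inside the bounded Lipschitz function $S'$. This gives Eq.~(\ref{eq:R2}).

Finally, let $\Psi(x)=p(x)x$. The Jacobian of $\Psi$, averaged over the circle of radius $L$, is $m(L)\,\mathrm{Id}$. Hence $(\Psi*\nu_j)(y)=y\int m\,d\lambda_j+O(|y|^2)$. The map $\Psi(y)-y$ is odd and $Cq$-Lipschitz on $|y|\le Cq$, so Eq.~(\ref{eq:shape}) gives $\E\Psi(Y+\zeta)=\E Y+O(q^4)$. With Eq.~(\ref{eq:mean}), we obtain
\[
M^+(0)=\E\Psi(X^+)=q\gamma P+o(q^3).
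\]
Since $D^+(0)=1+O(q)$, Eq.~(\ref{eq:R4}) follows.
\end{proof}

It is convenient to express these estimates in terms of measures. Let $\Pi(\mu)$ be $\Pi_6$ for the orbit of $\mu$, and let $d(\mu,\tilde\mu)$ be the infimum of $d_6$ over initial couplings. The map $\Pi$ commutes with rotations and reflections. The function $d$ is rotation invariant, and gluing couplings shows that it is a pseudometric.

A coupling at time $0$ induces one at time $1$. Hence Eqs.~(\ref{eq:R1})--(\ref{eq:R3}) and the bound $|\delta\Pi|\le Cd$ hold for these quantities, with $F$ advancing time. One round multiplies $\E|\delta X|$ by at most $C_q$, and $f_s(\cdot-y)$ is Lipschitz in $(y,s)$. Writing $\mathcal W$ for the $1$-Wasserstein distance, we get
\begin{equation}\label{eq:compare}
d(\mu,\tilde\mu)\le C_q\mathcal W(\mu,\tilde\mu),\qquad \|F^7\mu-F^7\tilde\mu\|\le C_q\,d(\mu,\tilde\mu).
\end{equation}

We have $G(\Pi)=g(|\Pi|)\Pi/|\Pi|$, where
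\[
g(z)=\frac{8}{S'(0)}\E\big[\big(S(z|U\cdot\e|)-\tfrac12\big)|U\cdot\e|\big].
\]
This function is bounded, nondecreasing, and concave on $[0,\infty)$, with $g(0)=0$ and $g'(0)=4$. It therefore has a unique positive fixed point $\beta_*$, and $0\le g'(\beta_*)<1$. Fix $0<\beta<\min(\beta_*/2,1/4)$ so that $G$ expands distances by a factor of at least $3$ on the disc of radius $2\beta$.

Call $\mu\in\K$ \emph{polarized} if $|\Pi(\mu)|\ge\beta/2$. By Eq.~(\ref{eq:R1}),
\begin{equation}\label{eq:trap}
\mu\text{ polarized}\quad\Longrightarrow\quad|\Pi(F\mu)|\ge\beta .
\end{equation}

We now show that weakly polarized orbits are unstable. A \emph{kick of size $h$} replaces $s_7$ in Eq.~(\ref{eq:tag}) by
\begin{equation}\label{eq:kick}
s_7+h\,s_7(1-s_7)\,Y_7\cdot\e/q .
\end{equation}
For small $|h|$ this lies in $[0,1]$. Let $\mu^h$ be the law of $X_8$ in the kicked orbit of $\mu$.

\begin{lemma}\label{lem:kick}
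There is $\eta>0$ such that $\Phi(\mu,\tilde\mu)=|\Pi(\mu)-\Pi(\tilde\mu)|-\eta\,d(\mu,\tilde\mu)$ has the following properties.
\begin{enumerate}
\item[(a)] If $|\Pi(\mu)|,|\Pi(\tilde\mu)|\le2\beta$, then $\Phi(F\mu,F\tilde\mu)\ge2\Phi(\mu,\tilde\mu)$.
\item[(b)] If $|\Pi(F^j\mu)|\le\beta$ for $0\le j\le8$, then $\Phi(F^8\mu,\mu^h)\ge ch$ for $0<h\le c$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Eqs.~(\ref{eq:R2}) and (\ref{eq:R3}), the new value of $\Phi$ is at least $(3-C\eta)|\delta\Pi|-o(1)d$. This gives (a) when $\eta$ is a small constant and $q$ is small.

For (b), couple the kicked and unkicked orbits identically up to the kick. Then $a_7=n_7=0$ and $d_7\le Ch$. Since $|\Pi_6|\le1/4$, Eq.~(\ref{eq:H1}) shows that $s_7(1-s_7)\ge c$ on $\Ev$, outside an event of probability $o(q)$. Therefore
\[
|\delta P_7|\ge(h/q)\,\E[s_7(1-s_7)(Y_7\cdot\e)^2]\ge chq^2 .
\]
For small $\eta$ this gives $|\delta\Pi_7|-\eta d_7\ge ch$.

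The kick preserves Eq.~(\ref{eq:sat}), which is the only property of $s$ used in Steps 1 and 2 above. Steps 3 and 4 use the formula for $s$ only at time $t+1$. Thus Lemma~\ref{lem:red} holds for kicked orbits when $t\ge7$. In particular $d_t\le Ch$ for $7\le t\le14$, and both polarizations stay in the disc of radius $2\beta$ at these times. The computation in (a) then gives $|\delta\Pi_{14}|-\eta d_{14}\ge ch$, which implies (b).
\end{proof}

\begin{lemma}\label{lem:circle}
The map $F$ has a smooth fixed point $\mu_*\in\K$, symmetric about the axis of $\e$, with $v(\mu_*)\ne0$. Let $\M$ be the circle of its rotations.
\begin{enumerate}
\item[(a)] The $L^2$ distance from $F^n\mu$ to $\M$ tends to zero, uniformly over polarized $\mu$.
\item[(b)] On a neighborhood of $\M$ in $\{\mu\in L^2(\Omega):\int\mu=1\}$ there is a $C^3$ angle $\phi$ such that $F^n\mu\to\Rot_{\phi(\mu)}\mu_*$.
\end{enumerate}
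\end{lemma}
\begin{proof}
Choose a small interval around $\beta_*$ on which $g'\le\chi_0<1$. By Eq.~(\ref{eq:R1}), $|\Pi(F^n\mu)|$ lies in this interval for all polarized $\mu$ and all $n\ge n_1$. By Eqs.~(\ref{eq:R3}) and (\ref{eq:compare}), after enlarging $n_1$ (depending on $q$) we also have
\begin{equation}\label{eq:rot}
d(F^n\mu,\Rot_\varphi F^n\mu)\le C|\varphi|,\qquad n\ge n_1 .
\end{equation}

Take two polarized measures. Let $\varphi_n$ be the angle that turns $\Pi(F^n\tilde\mu)$ into the direction of $\Pi(F^n\mu)$. Let $\Delta_n$ be the absolute difference of the lengths of these vectors, and let $\hat d_n=d(F^n\mu,\Rot_{\varphi_n}F^n\tilde\mu)$. Apply Eqs.~(\ref{eq:R2}) and (\ref{eq:R3}) with $\varphi_n$ held fixed, and then realign using Eq.~(\ref{eq:rot}). For $n\ge n_1$ this gives
\[
\Delta_{n+1}\le\chi_0\Delta_n+o(1)\hat d_n,\qquad
|\varphi_{n+1}-\varphi_n|+\hat d_{n+1}\le C\Delta_n+o(1)\hat d_n .
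\]
The matrix of this recursion for $(\Delta_n,\hat d_n)$ has spectral radius $\chi_0+o(1)$. Hence $\varphi_n$ converges geometrically to some $\varphi$. By Eq.~(\ref{eq:compare}), there is $\chi<1$ such that for $n\ge n_1+7$,
\begin{equation}\label{eq:contract}
\|F^n\mu-\Rot_\varphi F^n\tilde\mu\|\le C_q\chi^n\,\mathcal W(\mu,\tilde\mu),\qquad|\varphi|\le C_q\mathcal W(\mu,\tilde\mu).
\end{equation}

The orbit of the point mass at the origin is isotropic, so its polarization is zero. By Lemma~\ref{lem:kick}, its kicked version eventually becomes polarized, since $\Phi$ is bounded above. This gives a polarized $\mu$ that is symmetric about the axis of $\e$. By Eq.~(\ref{eq:R1}), all the vectors $\Pi(F^n\mu)$ point in the same direction. Thus Eq.~(\ref{eq:contract}) applies to $\mu$ and $F\mu$ with $\varphi=0$, and $F^n\mu$ converges to a symmetric polarized fixed point $\mu_*$. There $|P_t|$ is of order $q^2$, so by Eq.~(\ref{eq:R4}) $|v(\mu_*)|$ is of order $q^3$. Taking $\tilde\mu=\mu_*$ in Eq.~(\ref{eq:contract}) proves (a).

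For (b), note that $F\mu=\int f_{S((D_\mu(x)-\theta)/w)}(\cdot-T_\mu(x))\,\mu(dx)$. The maps $\mu\mapsto D_\mu,M_\mu$ are bounded and linear from $L^2$ to continuous functions. So, near $\mu_*$, this formula defines a smooth map from $L^2$ into $C^k$ for every $k$, including at signed densities. Let $\dot\mu_*\ne0$ be the derivative of $\Rot_\varphi\mu_*$ at $\varphi=0$.

For a probability density $\nu\in L^2(\Omega)$ and small $z>0$, the measure $\mu_*+z(\nu-\mu_*)$ lies in $\K$ and is polarized. Compare it with $\mu_*$ in Eq.~(\ref{eq:contract}), divide by $z$, and let $z\to0$ along a subsequence. For some number $c_\nu$ we get
\[
\|DF(\mu_*)^n(\nu-\mu_*)-c_\nu\dot\mu_*\|\le C_q\chi^n .
\]
Every function of mass zero is a multiple of a difference of two probability densities, the multiple being half its $L^1$ norm. Hence, on functions of mass zero, $DF(\mu_*)^n$ converges geometrically in norm to a projection onto $\dot\mu_*$. So $1$ is a simple eigenvalue, and the rest of the spectrum has modulus at most $\chi$.

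We now use the strong stable manifold theorem \cite[Section 5]{HPS}. It states that if a circle of radius less than $1$ splits the spectrum of the derivative of a smooth map at a fixed point, then there is a local $C^3$ manifold, tangent to the inner spectral subspace, whose points converge to the fixed point. Here this manifold has codimension one and is transverse to $\dot\mu_*$. The map $(\varphi,\mu)\mapsto\Rot_{-\varphi}F\mu$ is smooth into $L^2$. By the implicit function theorem, there is a $C^3$ function $\phi$ near $\mu_*$ such that $\Rot_{-\phi(\mu)}F\mu$ lies on the manifold. This gives the limit in (b). The limit determines $\phi$ modulo $2\pi$, so $\phi$ extends around $\M$ by rotation.
\end{proof}

\section{Proof of Self-Propulsion}
Fix $q$ small enough for the preceding section, and so that $\sqrt q<R/4$. Constants may now depend on $q$ but not on $N$, and $o(1)$ refers to $N\to\infty$.

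We follow the finite swarm in a moving frame. Put $o_0=0$ and
\[
z_i(t)=x_i(t)-o_t,\qquad o_{t+1}=o_t+\frac{\sum_jp(z_j)z_j}{\sum_jp(z_j)} .
\]
Let $\pi_{t+1}$ be the empirical measure of the pairs $(y_i(t)-o_{t+1},s_i(t))$, where $s_i$ is given by Eq.~(\ref{eq:rule}). Let $\mathcal F_{t+1}$ be the history up to and including the graph of round $t$. Given $\mathcal F_t$, the $z_i(t)$ are independent, and the average of their densities is
\[
\mu_t=\int f_s(\cdot-y)\,\pi_t(dy,ds).
\]
In this section $\mu_t$ denotes this random density, and $\xi_t=\mu_{t+1}-F\mu_t$.

Call $\pi_t$ \emph{good} if $\mu_t\in\K$ and $|y|\le\sqrt q$ on the support of $\pi_t$. The swarm then has diameter at most $2\varepsilon+2\sqrt q<R$, so the cutoff in Eq.~(\ref{eq:links}) is inactive. The measure $\pi_1$ is good.

\begin{lemma}\label{lem:fluct}
Suppose $\pi_t$ is good, and condition on $\mathcal F_t$. Then $\pi_{t+1}$ is good with probability at least $1-Ce^{-cN}$, and $\E\|\xi_t\|^k\le C_kN^{-k/2}$ for all $k\ge1$. For every bounded bilinear form $Q$ on $L^2(\Omega)$,
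\[
\E\xi_t=N^{-1}\mathsf B(\pi_t)+O(N^{-3/2}),\qquad
\E Q(\xi_t,\xi_t)=N^{-1}\mathsf C(\pi_t,Q)+O(\|Q\|N^{-3/2}).
\]
The functions $\mathsf B$ and $\mathsf C$ do not depend on $N$. They are continuous, with the weak topology on $\pi_t$, and equivariant under rotations and reflections.
\end{lemma}
\begin{proof}
Write $\mu=\mu_t$, and let $f^j$ be the density of $z_j$. Define $\mathbb{R}^6$-valued quantities
\begin{gather*}
k(x,z)=\big(p(x-z)(1,z),\ p(z)(1,z)\big),\qquad Z(x)=\int k(x,z)\,\mu(dz),\\
e_{ij}=\big(a_{ij}(1,z_j),\ p(z_j)(1,z_j)\big)-\int k(z_i,z)f^j(z)\,dz,\qquad e_i=\frac1N\sum_je_{ij}.
\end{gather*}
Let $\Xi(D,M,D_0,M_0)=f_{S((D-\theta)/w)}(\cdot-M/D+M_0/D_0)$. This is bounded in $L^2$, and smooth where $D,D_0>0$. Then
\[
\mu_{t+1}=\frac1N\sum_i\Xi(Z(z_i)+e_i),\qquad F\mu=\frac1N\sum_i\E\,\Xi(Z(z_i)).
\]

Given $z_i$, the $e_{ij}$ with $j\ne i$ are independent, bounded, and centered. So $\E|e_i|^k\le C_kN^{-k/2}$. By Hoeffding's inequality, with probability at least $1-Ce^{-cN}$, each $y_i-o_{t+1}$ is within $q^2$ of $T_\mu(z_i)$ and $N^{-1}\sum|z_i|\le(\ell+3)q$. The Lipschitz bound on $T_\mu$ then shows that $\pi_{t+1}$ is good.

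Write $\Xi_i$, $D\Xi_i$, $D^2\Xi_i$ for the values at $Z(z_i)$. Taylor's formula gives
\[
\xi_t=\frac1N\sum_i(\Xi_i-\E\Xi_i)+\frac1N\sum_iD\Xi_i\,e_i+\frac1{2N}\sum_iD^2\Xi_i[e_i,e_i]+O(N^{-3/2}),
\]
where the remainder bound holds in every moment. The first sum has bounded, independent, centered terms, so the moment bounds on $\xi_t$ follow. Conditional centering also gives
\[
N\E\xi_t=\frac1N\sum_i\E[D\Xi_i\,e_{ii}]+\frac1{2N^2}\sum_{i\ne j}\E\,D^2\Xi_i[e_{ij},e_{ij}]+O(N^{-1/2}).
\]
Up to $O(1/N)$, these sums are a single and a double integral against $\pi_t$. Their integrands depend continuously on the pairs $(y,s)$ and on $\mu$. This defines $\mathsf B$.

For the covariance, consider the variables $D\Xi_ie_{ij}-\E[D\Xi_ie_{ij}\mid z_j]$ with $i\ne j$. They are centered given $z_i$, and also given $z_j$. They are therefore orthogonal for different unordered pairs, and $N^{-2}$ times their sum has root mean square $O(1/N)$. Hence, up to an error of that size,
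\[
\xi_t=\frac1N\sum_j\big(\psi(z_j)-\E\psi(z_j)\big),\qquad
\psi(z)=\Xi(Z(z))+\int D\Xi(Z(x))\,k(x,z)\,\mu(dx).
\]
So $\mathsf C(\pi_t,Q)$ is the $\pi_t$-average of the covariance of $\psi$ under $f_s(\cdot-y)$, evaluated on $Q$. Continuity and equivariance can be read from these formulas.
\end{proof}

It follows that $\pi_t$ is good for all $1\le t\le e^{cN}$, except with probability $Ce^{-cN}$. We disregard this exceptional event below. The next lemma shows that the swarm starts moving by itself.

\begin{lemma}\label{lem:escape}
If $\pi_t$ is good and $N$ is large, then with conditional probability at least $c$ the density $\mu_j$ is polarized for some $j\in[t,t+C\log N]$.
\end{lemma}
\begin{proof}
Relabel $t$ as $0$. By Lemma~\ref{lem:fluct}, $\E\|\mu_j-F^j\mu_0\|\le CN^{-1/2}$ for $j\le8$. By Eq.~(\ref{eq:compare}), $\Pi$ and $\Phi$ are Lipschitz in $L^2$. So the claim holds if $|\Pi(F^j\mu_0)|>\beta$ for some $j\le8$.

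Otherwise, consider a second swarm that agrees with the first until round $7$. In that round each of its agents applies the kick (\ref{eq:kick}), with $y_i-o_8$ in place of $Y_7$. Take $h=AN^{-1/2}$ for a constant $A$, and couple the two swarms arbitrarily afterward. The kick changes $\Xi$ smoothly, so the moment bound of Lemma~\ref{lem:fluct} holds for this round uniformly in small $h$. Hence $\E\|\tilde\mu_8-\mu_0^h\|\le CN^{-1/2}$, with $C$ independent of $A$.

Put $\Phi_j=\Phi(\mu_j,\tilde\mu_j)$. While both polarizations have length at most $2\beta$, Lemma~\ref{lem:kick}(a) gives
\[
\Phi_{j+1}\ge2\Phi_j-C(\|\xi_j\|+\|\tilde\xi_j\|).
\]
With Lemma~\ref{lem:kick}(b), this yields $\Phi_{8+n}\ge2^n(ch-\Sigma)$. Here $\Sigma$ is the initial error plus a geometrically weighted sum of the later errors, so $\E\Sigma\le CN^{-1/2}$. Fix $A$ so large that $\Sigma\le ch/2$ with probability at least $3/4$.

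The function $\Phi$ is bounded above, and at time $8$ both polarizations have length at most $2\beta$ with probability $1-o(1)$. Hence, with probability at least $1/2$, one of the swarms is polarized at some time in $[9,C\log N]$. If $P_0$ and $P_1$ are the probabilities of this event for the original and kicked swarms, then $P_0+P_1\ge1/2$.

The event depends only on the $z_i(8)$ and on later randomness. Since $f_s$ is affine in $s$, the kick multiplies the conditional density of each $z_i(8)$ by a factor $1+O(h)$ of mean one. The likelihood ratio of the two swarms therefore has second moment at most $(1+Ch^2)^N\le e^{CA^2}$. By the Cauchy--Schwarz inequality, $P_1^2\le e^{CA^2}P_0$. Thus $P_0\ge c$.
\end{proof}

\begin{thm}\label{thm:main}
Let $0<\rho<\infty$ and $0<\varepsilon<R/4$. There is a navigation rule, bounded by $\varepsilon$, of finite information, and depending only on $|\N_i|/N$, for which the following hold with positive constants $v_*,\sigma,c,C$ independent of $N$. All agents start at the origin of $\mathbb{R}^2$.
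\begin{enumerate}
\item[(a)] $P(\tau\le e^{cN})\le Ce^{-cN}$.
\item[(b)] As $N\to\infty$, in law for uniform convergence on bounded intervals of $u$,
\[
\frac{\bar x(\lfloor Nu\rfloor)}{N}\ \Longrightarrow\ v_*\int_0^u(\cos\Theta_z,\sin\Theta_z)\,dz .
\]
Here $\Theta$ is a Brownian motion with variance $\sigma^2$ per unit time, started from a uniform angle.
\item[(c)] For each $u>0$ and $t=\lfloor Nu\rfloor$,
\[
\lim_{N\to\infty}\frac{\E|\bar x(t)|^2}{Nt}=\frac{4v_*^2}{\sigma^2}\Big(1-\frac{1-e^{-\sigma^2u/2}}{\sigma^2u/2}\Big)>0 .
\]
\end{enumerate}
If $\varepsilon/\rho$ exceeds an absolute constant, the rule can be chosen so that the only effect of the degree is to halve the step $BLU$, with a probability that is nonincreasing in the degree.
\end{thm}
\begin{proof}
Use the rule (\ref{eq:rule}). Part (a) follows from Lemma~\ref{lem:fluct}, and the last claim follows from Lemma~\ref{lem:laws}.

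\emph{Approach to the circle.} Let $t_N=\lceil\log^3N\rceil$. By repeated use of Lemma~\ref{lem:escape}, the swarm is polarized before time $t_N/2$ with probability $1-o(1)$. By Lemma~\ref{lem:fluct}, with probability $1-o(1)$ we have $\|\xi_t\|\le N^{-1/3}$ for all $1\le t\le N^2$. On these events the swarm stays polarized, by Eq.~(\ref{eq:trap}), and $\mu_t=F^n\mu_{t-n}+o(1)$ for every fixed $n$. Lemma~\ref{lem:circle}(a) gives
\[
\sup_{t_N\le t\le N^2}\operatorname{dist}(\mu_t,\M)\to0\quad\text{in probability}.
\]
Let $\pi_*$ be the law of $(Y,s)$ in Eq.~(\ref{eq:tag}) when $X\sim\mu_*$. Apply Hoeffding's inequality to the $e_i$ and to the empirical measure of the $z_i$. It shows that the weak distance from $\pi_t$ to the rotations of $\pi_*$ also tends to zero in probability, uniformly for $t_N<t\le N^2$.

\emph{Motion of the heading.} The limit in Lemma~\ref{lem:circle}(b) shows that $\phi(F\mu)=\phi(\mu)$. It also shows that rotations add a constant to $\phi$, and that reflection in the axis of $\e$ changes its sign. Lifting $\phi(\mu_t)$ to the real line, we have
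\[
\phi(\mu_{t+1})-\phi(\mu_t)=D\phi\,\xi_t+\tfrac12D^2\phi[\xi_t,\xi_t]+O(\|\xi_t\|^3),
\]
with derivatives taken at $F\mu_t$. We stop this process if the preceding approximations fail, and discard increments with $\|\xi_t\|>N^{-1/3}$. By Lemma~\ref{lem:fluct}, the conditional mean and second moment of an increment are $N^{-1}(\mathsf b(\pi_t)+o(1))$ and $N^{-1}(\mathsf c(\pi_t)+o(1))$, where
\[
\mathsf b(\pi)=D\phi\,\mathsf B(\pi)+\tfrac12\mathsf C(\pi,D^2\phi),\qquad
\mathsf c(\pi)=\mathsf C(\pi,D\phi\otimes D\phi).
\]
Both functions are continuous and rotation invariant, and $\mathsf b$ changes sign under reflection. Since $\pi_*$ is symmetric, $\mathsf b(\pi_*)=0$. Put $\sigma^2=\mathsf c(\pi_*)$.

Over $\lfloor Nu\rfloor$ rounds, the accumulated drift tends to zero, the accumulated conditional variance tends to $\sigma^2u$, and the increments tend uniformly to zero. By the martingale functional central limit theorem \cite[Theorem 7.1.4]{EK}, the change in heading since time $t_N$ converges to a Brownian motion with variance $\sigma^2$ per unit time. The law of the whole process is rotation invariant. So in the limit the initial heading is uniform and independent of its later changes.

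\emph{Motion of the centroid.} The difference $\bar x(t)-o_t$ stays bounded. By Hoeffding's inequality, with probability $1-o(1)$ and uniformly for $t_N\le t\le N^2$,
\[
o_{t+1}-o_t=v(\mu_t)+o(1)=\Rot_{\phi(\mu_t)}v(\mu_*)+o(1).
\]
The first $t_N$ rounds contribute $o(N)$. Summing proves (b) with $v_*=|v(\mu_*)|>0$, except for the claim that $\sigma>0$.

Since $|\bar x(t)|\le\varepsilon t$, second moments converge as well. If $\sigma$ were zero, then $N^{-2}\E|\bar x(\lfloor Nu\rfloor\wedge\tau)|^2$ would tend to $v_*^2u^2$ for every $u$. Theorem~\ref{thm:upper} bounds this quantity by $Cu$, so $\sigma>0$. Finally, (c) follows by integrating $\E\cos(\Theta_z-\Theta_{z'})=e^{-\sigma^2|z-z'|/2}$ over $[0,u]^2$.
\end{proof}

\subsection{Discussion}
The noise in Theorem~\ref{thm:main} is absolutely continuous, and its support contains a neighborhood of the origin and has diameter less than $R/2$. These are the conditions on the noise distribution in \cite{FRG}. With reliable links the same rule would leave the swarm almost stationary, by Proposition~\ref{prop:slow}(a). Link failures help because they make an agent's degree, and its position after averaging, carry information about where it stood in the cluster.

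The theorem is asymptotic, and its constants are poor. The speed is of order $q^3$, and the threshold $\theta$ is tuned on that same scale. Relative degrees fluctuate on the scale $N^{-1/2}$, so the construction calls for a very large swarm whose size is known to the agents. We do not claim that an arbitrary increasing rule produces self-propulsion, or that it occurred in the simulations of \cite{FRG}. Nor do we know whether a monotone rule can produce it when the steps are much shorter than $\rho$.

\section{Conclusion}
With distance-dependent link failures, a tuned dependence of the step length on the degree makes a large planar swarm, released from one point, travel at a speed independent of its size. The agents need no memory, compass, or directional bias. On the time scale $N$, the mean square displacement per round is of order $N$ instead of $1/N$. Among isotropic rules with bounded steps and bounded Fisher information, this order cannot be exceeded while the swarm remains in consensus.

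\end{document}
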